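# What a Larger Penalty Buys: Safe Value Functions Under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic system with bounded time to failure, all sufficiently large failure penalties induce the same safe behavior. We ask what distinguishes these penalties under Gaussian noise of small variance $\varepsilon$. We show that a penalty $p$ acts as a disturbance budget: the optimal controller solves the noise-free task among the states that can absorb disturbances of energy $\varepsilon\log p$. This requires a regularity condition, which we verify for all planar systems, all linear systems with convex constraints, and a class of mechanical systems. We then ask how long the optimal controller survives. Its lifetime is at least $p^{1-o(1)}$ in the linear convex case, and at least a power of $p$ in dimensions one and two. From dimension three on, there are Lipschitz systems for which it is only of order $\log p$. Raising the penalty can even turn an exponentially long lifetime into a linear one.

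## I. Introduction

Penalizing failure is the simplest way to ask a learning agent to be safe. Massiani, Heim, Solowjow, and Trimpe [1] proved that it is exact for deterministic systems whose unviable states fail within a bounded time. Above a finite threshold, the penalty yields a *safe value function* (SVF), whose optimal controllers avoid failure and solve the constrained task. On the viability kernel, this function no longer depends on the penalty. The deterministic theory thus gives no reason to prefer one sufficient penalty to another.

Any amount of Gaussian noise breaks this tie, because every controller now fails eventually. It is anticipated in [1, Section VII] that penalties then harm optimality. A designer would hope to receive a longer life in exchange. We determine both sides of this trade when the noise variance $\varepsilon$ is small.

The cost is governed by $\theta=\varepsilon\log p$. Let the *margin* of a state be the disturbance energy needed to force failure against the best controller. The penalized value converges to the noise-free value under the constraint that the margin stays above $\theta$.

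The benefit is less reliable. The margin adds up all barriers between the agent and failure, whereas noise may cross them one at a time. The table shows the lifetime guaranteed from a state of margin at least $\theta$. A *trap level* is a value at which the margin can stall forever.

| System | Lifetime of the optimal controller |
|---|---|
| Linear, convex constraints | at least $p^{1-o(1)}$ |
| Finitely many trap levels, $k-1$ below $\theta$ | at least $p^{1/k-o(1)}$, and $1/k$ is sharp |
| Continuous, dimension $n\le2$ | at least a positive power of $p$ |
| Lipschitz, dimension $n\ge3$ | can be $O(\log p)$ |

### A. Related Work

Exact failure penalties under a bounded time to failure appear in [1], [2]. The follow-up [3] adds entropy regularization on finite state spaces and studies robustness to action noise empirically. These works do not relate the size of the penalty to a noise level or to a lifetime.

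The link between rare failures and a game against the disturbance is classical. Fleming and Tsai [4] and Dupuis and Kushner [5] treat exit probabilities over a fixed horizon. Dupuis and McEneaney [6] treat an exit criterion whose discount rate grows like $1/\varepsilon$. In both settings, time is limited or costly in the limiting game. With the fixed discount factor of reinforcement learning, horizons of order $1/\varepsilon$ contribute, and we show that the game can then give the wrong answer. Residence times of linear systems are optimized directly in [7], and a discrete analogue of the margin is studied in [8]. Our controller, in contrast, is selected by a task reward and a penalty.

That exit times depend on individual barriers is central to the theory of Freidlin and Wentzell [9], which Kifer [10] developed in discrete time. That theory concerns a fixed system with finitely many recurrent classes. Our closed loop is only measurable, changes with $\varepsilon$, and may have a continuum of trap levels. We handle it with exponential supermartingales, a standard tool in stochastic verification [11].

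The role of the dimension comes from Sard's theorem and Whitney's counterexample [12]. We use a lemma of Ferry [13], which Fathi, Figalli, and Rifford [14] applied to Aubry sets and to chain recurrence of uncontrolled flows. Mather [15] built Whitney-type examples in that setting. We borrow these ideas. To our knowledge, the limit theorem for penalties, the lifetime bounds for their optimal controllers, and the stochastic counterexample are new.

### B. Outline

Sections II and III introduce the setting and the problem. Section IV contains the results. Section V relates them to safety filters and constrained Markov decision processes, and Section VI works out an example. Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Notations

### A. Dynamical Systems

Let $\mathcal D\subset\mathbb R^n$ be bounded and open. The *failure set* $\mathcal X_F=\mathbb R^n\setminus\mathcal D$ is assumed to be the closure of its interior. The input set $\mathcal U\subset\mathbb R^m$ is compact, and $f:\overline{\mathcal D}\times\mathcal U\to\mathbb R^n$ is continuous. We consider
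$$z_{t+1}=f(x_t,u_t),\qquad x_t=z_t+d_t, \tag{1}$$
and call $z_t$ the *nominal state*. A run stops at its *lifetime* $T=\inf\{t:x_t\in\mathcal X_F\}$. In the noisy system, $x_0=x\in\mathcal D$ is given and $d_1,d_2,\dots$ are independent with law $\mathcal N(0,\varepsilon I)$.

### B. Optimality

Fix a continuous reward $r$ on $\overline{\mathcal D}\times\mathcal U$ and a discount factor $\gamma\in(0,1)$, and let $M=\|r\|_\infty/(1-\gamma)$. The return and the risk of a measurable causal controller $u$ are
$$G(x,u)=\mathbb E\sum_{t<T}\gamma^tr(x_t,u_t),\qquad \rho(x,u)=\mathbb E\gamma^T.$$
The penalized value function is
$$V_p^\varepsilon(x)=\sup_u\;G(x,u)-p\,\rho(x,u),$$
with value $-p$ on $\mathcal X_F$. The transition density is continuous, so the Bellman equation holds and has Borel maximizers, all of which are optimal [17]. An *optimal controller* is any such maximizer.

Let $\rho^\star=\inf_u\rho(\cdot,u)$, with value $1$ on $\mathcal X_F$, and let $R_\varepsilon(z)=\mathbb E\rho^\star(z+d_1)$. Then
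$$\rho^\star(x)=\gamma\min_{u\in\mathcal U}R_\varepsilon(f(x,u))\ \text{ on }\mathcal D,\qquad |V_p^\varepsilon+p\rho^\star|\le M. \tag{2}$$

### C. Safety and Viability

The viability kernel $\mathcal X_V$ consists of the states that admit a noise-free trajectory in $\mathcal D$. The constrained value $V(x)$ is the supremum of the returns of such trajectories. To grade viable states, we let an adversary choose the disturbances. A *strategy* selects $u_t$ as a function of $d_0,\dots,d_t$.

**Definition 1 (Margin).** For $\eta\ge0$, let $c_\eta(d)=\frac12|d|^2\mathbf 1_{|d|>\eta}$. Let $\Phi^\eta(z)$ be the supremum of the $a\ge0$ for which some strategy, started at $z_0=z$, avoids failure whenever $\sum_tc_\eta(d_t)<a$. The *margin* of a nominal state is $\Phi=\Phi^0$. The margin of a state is
$$W(x)=\sup_{u\in\mathcal U}\Phi(f(x,u))\ \text{ on }\mathcal D,\qquad W=0\ \text{ on }\mathcal X_F.$$

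We call $\frac12\sum_t|d_t|^2$ the *energy* of a disturbance sequence.

**Lemma 1.** *The function $\sqrt{2\Phi}$ is $1$-Lipschitz and vanishes on $\mathcal X_F$, and*
$$\Phi(z)=\inf_{y\in\mathbb R^n}\left\{\tfrac12|y-z|^2+W(y)\right\}. \tag{3}$$
*The greedy strategy, which maximizes $\Phi(f(x_t,\cdot))$, avoids failure whenever the energy is less than $\Phi(z_0)$.*

*Proof.* Let $\Phi_0=\frac12\operatorname{dist}(\cdot,\mathcal X_F)^2$. Obtain $W_k$ from $\Phi_k$ as in Definition 1, and $\Phi_{k+1}$ from $W_k$ as in (3). This recursion is monotone and $\Phi_1\le\Phi_0$, so the sequence decreases. Each $\sqrt{2\Phi_k}$ is an infimum of $1$-Lipschitz functions and vanishes outside $\mathcal D$. Hence $\Phi_k$ converges uniformly to a fixed point $\Phi_\infty$ of the recursion.

Under the strategy that is greedy for $\Phi_\infty$, step $t$ lowers $\Phi_\infty(z_t)$ by at most $\frac12|d_t|^2$, and failure requires $\frac12|d_t|^2\ge\Phi_\infty(z_t)$. Thus $\Phi\ge\Phi_\infty$. Conversely, let the adversary successively pick near-minimizers in the definitions of $\Phi_k,\dots,\Phi_0$. This defeats any strategy with energy arbitrarily close to, or below, $\Phi_k(z_0)$. Thus $\Phi\le\Phi_k$ for all $k$. ∎

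In particular, $W\ge\Phi$ and $W$ is continuous on $\mathcal D$. We write $\bar\Phi=\max\Phi$ and
$$\mathcal X_\theta=\{z\in\overline{\mathcal D}:\Phi(z)\ge\theta\}.$$
For $\theta>0$, this is a compact, controlled-invariant subset of $\mathcal X_V$.

## III. Problem Statement: Penalization Under Small Noise

Throughout, $\varepsilon\to0$ and the penalty $p=p(\varepsilon)$ satisfies
$$p\to\infty,\qquad\varepsilon\log p\to\theta\in[0,\infty).$$
An event holds *with high probability* if its probability tends to one.

Let $J_\theta(x)$ be the supremum of the returns of noise-free trajectories from $x$ with $x_t\in\mathcal X_\theta$ for all $t\ge1$, where $\sup\emptyset=-\infty$. It is nonincreasing in $\theta$, and we denote its right limit by $J_{\theta+}$. For $\theta>0$, it is finite exactly when $W(x)\ge\theta$. Moreover, $J_{0+}\le V\le J_0$.

**Problem 1.** What is the limit of $V_p^\varepsilon$? How long do its optimal controllers live, and does a larger penalty make them live longer?

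## IV. Main Result

We first identify the limit of the value function and then bound the lifetime. We next verify the assumption behind both results, and finally show that the bounds are sharp.

### A. The Penalty Is an Energy Budget

Over $1/\varepsilon$ steps, typical noise accumulates energy of order one in tiny increments. The following assumption says that such increments are of no use to the adversary.

**Assumption 1.** $\Phi^\eta\to\Phi$ uniformly as $\eta\downarrow0$.

**Lemma 2 (Minimal risk).** *Let $\alpha_0=1-\gamma^{2/n}$. Uniformly on $\mathbb R^n$:*

1. $R_\varepsilon\ge e^{-(\Phi+o(1))/\varepsilon}$;
2. $R_\varepsilon\le\gamma^{-1}e^{-\alpha_0\Phi/\varepsilon}$;
3. *under Assumption 1,* $R_\varepsilon\le e^{-(\Phi-o(1))/\varepsilon}$.

*Proof.* For the first claim, it suffices to prove the bound with $\Phi_k$ in place of $\Phi$, for each $k$. If it holds for $k$, then $\rho^\star\ge e^{-(W_k+o(1))/\varepsilon}$ by (2). Fix $\beta\in(0,1)$, and let $y$ attain the infimum defining $\Phi_{k+1}(z)$ up to $\beta$. Then $|y-z|$ is bounded uniformly in $z$.

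Let $\omega$ be a modulus of continuity of $W_k$ on $\mathcal D$. If $y\in\mathcal D$, then $W_k\le W_k(y)+\omega(\beta)$ on the ball $B(y,\beta)$. If $y\in\mathcal X_F$, the same holds on $B(y,\beta)\cap\mathcal X_F$. The volume of this last set is continuous in $y$, positive on $\mathcal X_F$, and constant far away, so it is bounded below. Integrate the Gaussian density over the relevant set, and let $\varepsilon\to0$ and then $\beta\to0$. This gives the bound for $k+1$. The case $k=0$ is the same computation, with $y$ a nearest point of $\mathcal X_F$.

For the upper bounds, Definition 1 gives $\Phi^\eta(z)\le c_\eta(d)$ if $z+d\in\mathcal X_F$. Otherwise, continuing a strategy after its first move gives
$$\sup_u\Phi^\eta(f(z+d,u))\ge\Phi^\eta(z)-c_\eta(d).$$
By (2), $R_\varepsilon$ is the fixed point of the contraction
$$R\mapsto\mathbb E\left[\mathbf 1_{\mathcal X_F}(\cdot+d)+\gamma\mathbf 1_{\mathcal D}(\cdot+d)\min_uR(f(\cdot+d,u))\right].$$
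If $R\le\gamma^{-1}e^{-\alpha\Phi^\eta/\varepsilon}$, the integrand at $z$ is at most $e^{-\alpha(\Phi^\eta(z)-c_\eta(d))/\varepsilon}$. Iterating from $R=0$, we obtain
$$R_\varepsilon\le\gamma^{-1}e^{-\alpha\Phi^\eta/\varepsilon}\quad\text{whenever}\quad\mathbb Ee^{\alpha c_\eta(d)/\varepsilon}\le\gamma^{-1}.$$
For $\eta=0$, the expectation is $(1-\alpha)^{-n/2}$, which proves the second claim. For $\eta>0$ and $\alpha<1$, it tends to $1$ by dominated convergence. Letting $\eta\to0$ and $\alpha\to1$ afterwards proves the third. ∎

**Theorem 1 (Energy budget).** *Suppose that Assumption 1 holds or that $\theta=0$. For every $x\in\mathcal D$,*
$$J_{\theta+}(x)\le\liminf_{\varepsilon\to0}V_p^\varepsilon(x)\le\limsup_{\varepsilon\to0}V_p^\varepsilon(x)\le J_\theta(x). \tag{4}$$

*Proof.* See Appendix A. ∎

A monotone function has countably many jumps. For each $x$, therefore, $V_p^\varepsilon(x)\to J_\theta(x)$ for all but countably many $\theta$. Where $J_{0+}=J_0$, the limit for $\theta=0$ is the constrained value $V$. There, a penalty must be exponentially large in $1/\varepsilon$ to harm optimality in the limit.

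### B. The Widest Gap Guarantees the Lifetime

Noise erodes the margin, and survival depends on rebuilding it. This is not always possible.

**Definition 2 (Trap).** A *trap* of level $a>0$ is an infinite noise-free trajectory with $\Phi(z_t)=W(z_t)=a$ for all $t$. The set of trap levels is $\Lambda$.

Along a trap, no input raises the margin. Diagonal extraction shows that $\Lambda\cup\{0\}$ is closed. If $\bar\Phi>0$, the greedy trajectory from a maximizer of $\Phi$ is a trap.

We call an input $u$ at $x\in\mathcal D$ *$\zeta$-cautious* if
$$\Phi(f(x,u))\ge\min\{W(x),\theta\}-\zeta. \tag{5}$$

**Lemma 3.** *Under Assumption 1, there is $\zeta(\varepsilon)\to0$ such that all optimal controllers are $\zeta(\varepsilon)$-cautious at every state.*

*Proof.* If $u$ is optimal at $x$, then (2) and the Bellman equation give
$$-M-p\rho^\star(x)\le V_p^\varepsilon(x)\le M-\gamma pR_\varepsilon(f(x,u)).$$
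Hence $R_\varepsilon(f(x,u))\le\min_{u'}R_\varepsilon(f(x,u'))+2M/(\gamma p)$. Take logarithms and apply Lemma 2. ∎

Set $\phi_t=\min\{\Phi(z_t),\theta\}$ for $t\le T$, and $\phi_t=0$ for $t>T$. By (3), every run with $\zeta$-cautious inputs satisfies
$$\phi_{t+1}\ge\phi_t-\tfrac12|d_t|^2-\zeta. \tag{6}$$

**Lemma 4 (Recovery).** *Let $I\subset(0,\theta)\setminus\Lambda$ be compact. There are $N\ge1$ and $\delta>0$ such that, on every $\delta$-cautious run,*
$$\phi_t\in I\ \text{ and }\ \tfrac12\sum_{i=t}^{t+N-1}|d_i|^2\le\delta\quad\Longrightarrow\quad\phi_{t+N}\ge\phi_t+\delta.$$

*Proof.* Let $a=\min I$. Consider first noise-free, $0$-cautious runs with $\phi_0\in I$. They stay in the compact set $\mathcal X_a\subset\mathcal D$, and $\phi_t$ is nondecreasing. If $\phi_N=\phi_0$, then $\phi_0<\theta$ and (5) force $\Phi(z_t)=W(z_t)=\phi_0$ for $t<N$. If this happened for arbitrarily large $N$, diagonal extraction would produce a trap with level in $I$. So there is an $N$ with $\phi_N>\phi_0$ on all these runs.

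Suppose that the claim fails for this $N$ and every $\delta=1/j$. By (6), the offending segments stay in $\mathcal X_{a/2}$ and do not fail for large $j$. A subsequence converges to a noise-free, $0$-cautious run with $\phi_0\in I$ and $\phi_N\le\phi_0$, a contradiction. ∎

**Theorem 2 (Lifetime).** *Let Assumption 1 hold and $\theta>0$. Define*
$$\ell=\sup\{b-a:\ [a,b]\subset(0,\theta)\setminus\Lambda,\ a<W(x)\}.$$
*For every $\ell'<\ell$, optimal controllers started at $x$ satisfy $T\ge e^{\ell'/\varepsilon}$ with high probability. Conversely, all controllers satisfy $\mathbb ET\le e^{(\bar\Phi+o(1))/\varepsilon}$.*

*Proof.* Choose an admissible $[a,b]$ and $\alpha\in(0,1)$ with $\alpha(b-a)>\ell'$. Take $N,\delta$ from Lemma 4 with $I=[a,b]$, and $\zeta$ from Lemma 3. Let $Y_j=\exp(-\alpha\phi_{1+jN}/\varepsilon)$, and let $E$ be the energy of $d_{1+jN},\dots,d_{(j+1)N}$. Write $\mathbb E_j$ for the expectation given the earlier disturbances. For $s<1$, we have $\mathbb E_je^{sE/\varepsilon}=(1-s)^{-nN/2}$. Below, $C$ does not depend on $\varepsilon$.

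If $\phi_{1+jN}\in[a,b]$, apply Lemma 4 on $\{E\le\delta\}$ and (6) on its complement. With $s=(1+\alpha)/2$, this gives
$$\frac{\mathbb E_jY_{j+1}}{Y_j}\le e^{-\alpha\delta/\varepsilon}+Ce^{(N\zeta-(1-\alpha)\delta/2)/\varepsilon}\le1$$
for small $\varepsilon$. If $\phi_{1+jN}>b$, then (6) gives $\mathbb E_jY_{j+1}\le Ce^{-\alpha(b-N\zeta)/\varepsilon}$.

Stop at the first $j$ with $\phi_{1+jN}<a$. On $\{T\le jN\}$, this has happened by index $j$. Markov's inequality for the stopped process yields
$$\mathbb P(T\le jN)\le e^{-\alpha(\phi_1-a)/\varepsilon}+jCe^{-\alpha(b-a-N\zeta)/\varepsilon}.$$
Since $\phi_1\ge\min\{W(x),\theta\}-\zeta$, both terms vanish for $j=\lceil e^{\ell'/\varepsilon}\rceil$.

For the converse, Lemma 2 gives $\rho^\star\ge q$ everywhere, with $q=e^{-(\bar\Phi+o(1))/\varepsilon}$. Choose $j=O(1/\varepsilon)$ with $\gamma^j\le q/2$. From any state, any controller fails within $j$ steps with probability at least $q/2$. Hence $\mathbb ET\le2j/q$. ∎

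### C. When the Assumption Holds

We call the system *convex* if $f$ is linear and $\mathcal D$ and $\mathcal U$ are convex.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *The set $\Lambda$ has Lebesgue measure zero.*
2. *The dimension is $n\le2$. In this case $\Lambda$ always has measure zero.*
3. *The system is convex. In this case $\Lambda\subset\{\bar\Phi\}$, and $J_{\theta+}(x)=J_\theta(x)$ for $0\le\theta<W(x)$.*
4. *The dynamics are $f(x,u)=Ax+B(g(x)+H(x)u)$, with $(A,B)$ stabilizable, $g$ and $H$ Lipschitz, and $H$ invertible on $\overline{\mathcal D}$. The inputs lie in $[-c,c]^m$, with $c>0$ outside a countable set determined by the other data.*

*Proof.* See Appendix B. ∎

The last case covers Euler discretizations of fully actuated mechanical systems with torque limits.

**Corollary 1.** *Let $0<\theta\le W(x)$. Optimal controllers satisfy $T\ge p^\kappa$ with high probability:*

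1. *for every $\kappa<1$, if the system is convex;*
2. *for every $\kappa<1/k$, if $\Lambda$ is finite and has at most $k-1$ elements below $\theta$;*
3. *for some $\kappa>0$, if $n\le2$.*

*Proof.* Apply Proposition 1 and Theorem 2. We have $\ell=\theta$ in the first case and $\ell\ge\theta/k$ in the second. In the third, $(0,\theta)\setminus\Lambda$ is open and nonempty. ∎

### D. A Larger Penalty Can Shorten the Lifetime

One guarantee needs no assumption. If $V_p^\varepsilon(x)$ stays bounded, the optimal risk is $O(1/p)$, and Jensen's inequality gives
$$\mathbb ET\ge\frac{\log p-O(1)}{\log(1/\gamma)}.$$
From dimension three on, this order cannot be improved.

**Theorem 3 (Sharpness).**

1. *Let $k\ge2$ and $\beta\in(0,1)$. There is a smooth scalar system with a state $x$ such that $\Lambda$ is finite, has at most $k-1$ elements below $\theta=W(x)>0$, and $T\le p^{(1+\beta)/k}$ with high probability.*
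2. *Let $n\ge3$. There is a Lipschitz system with a state $x$ such that $W(x)>0$ and $\mathbb ET\le2/\varepsilon$ for small $\varepsilon$. If $\gamma$ is close to $1$, then (4) fails for an interval of values of $\theta$.*
3. *For any $\gamma$, either system can be extended by an initial binary decision so that the following holds for some $\theta_0>0$. Without noise, every penalty gives an SVF. If $\theta<\theta_0$, the optimal controller has lifetime $e^{(\theta_0+o(1))/\varepsilon}$. If $\theta>\theta_0$, its lifetime is at most $e^{(1+\beta)\theta_0/(k\varepsilon)}$ for the first system and $O(1/\varepsilon)$ for the second. These estimates hold in probability, and the value stays bounded for $\theta$ near $\theta_0$.*

*Proof.* See Appendix C. ∎

The first system is a staircase that noise descends one step at a time. The second has a fractal curve of equilibria that records wear: each disturbance moves the state toward failure by an amount comparable to its energy. An early failure is then extremely unlikely, which makes the discounted risk small. Ordinary noise nevertheless uses up the margin in $O(1/\varepsilon)$ steps.

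This answers Problem 1. Under Assumption 1, a penalty buys a margin of $\varepsilon\log p$. The lifetime it guarantees depends on the widest gap between trap levels, and the actual lifetime need not increase with $p$.

## V. Connections to Other Approaches for Safe Control

### A. Level Sets and Safety Filters

In [1, Proposition 2], the viability kernel is recovered by thresholding an SVF. Under noise, thresholding recovers a smaller set. In the setting of Theorem 1, $V_p^\varepsilon(x)$ eventually exceeds $-M-1$ if $W(x)>\theta$, and tends to $-\infty$ if $W(x)<\theta$.

Condition (5) with $\zeta=0$ is the least restrictive safety filter for $\mathcal X_\theta$. It allows any input that leads into this set and maximizes the margin when there is none. By Lemma 3, a constant penalty enforces this filter asymptotically, although the designer never computes $\Phi$.

### B. Constrained Markov Decision Processes

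An example in [1, Section V-B] shows that optimizers of a penalized problem can be infeasible or suboptimal for a bounded-risk problem. This obstruction disappears for small noise.

**Proposition 2.** *Let Assumption 1 hold, and let $J_{\theta+}(x)=J_\theta(x)$ be finite. For small $\varepsilon$, all optimal controllers satisfy $\rho(x,u)\le1/p$. Their return is within $o(1)$ of the best return under this constraint.*

*Proof.* By Theorem 1, optimal controllers satisfy $G-p\rho\to J_\theta(x)$, so $p\rho$ is bounded. Step 1 of Appendix A gives $\limsup G\le J_\theta(x)$. Hence $p\rho\to0$ and $G\to J_\theta(x)$. The same step bounds the return of any controller with $p\rho\le1$. ∎

## VI. Choosing the Penalty: An Example

Consider $f(x,u)=\lambda x+u$ with $\lambda>1$ and $|u|\le1$. This is the unstable mode of the linear inverted pendulum discussed in [1, Appendix B]. Let $x^\star=1/(\lambda-1)$, and let $\mathcal D$ be a bounded open interval containing $[-x^\star,x^\star]$. With $\nu=1-\lambda^{-2}$, the margin is
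$$\Phi(z)=\tfrac\nu2(x^\star-|z|)_+^2.$$

To see this, note that the maximum of this function over the successors of $y$ is $\frac\nu2\min\{x^\star,\lambda(x^\star-|y|)_+\}^2$. Since $\nu(a+b)^2\le a^2+\nu\lambda^2b^2$, the greedy strategy loses at most $\frac12d_t^2$ per step. Conversely, let $z\ge0$. Every run satisfies
$$\lambda^{-t}(x_t-x^\star)\ge z-x^\star+\sum_{i\le t}\lambda^{-i}d_i.$$
So for any $s>(x^\star-z)_+$, the disturbance $d_t=\nu s\lambda^{-t}$ forces failure, with energy $\nu s^2/2$.

The system is convex. For $0<\theta<W(x)$, the agent therefore solves its task on the viability kernel shrunk on each side by
$$\sqrt{2\varepsilon\log p/\nu}+o(1),$$
and lives at least $p^{1-o(1)}$ steps. On a logarithmic scale, the penalty can thus be read as a requested lifetime, and the room given up grows only like $\sqrt{\log p}$. Theorem 3 warns against this reading when the system can suffer irreversible setbacks that do not count as failures.

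## VII. Discussion and Outlook

Penalties that are equivalent without noise select different robust subsets of the viability kernel under noise. For convex systems, this robustness yields a lifetime of order at least $p$, up to the longest lifetime that any controller achieves. In general, it may yield much less, and increasing the penalty may be harmful.

Our results concern exponential orders, discrete time, and additive Gaussian noise of full rank. Theorem 2 gives a guarantee rather than the exact lifetime of every system. The counterexample in dimension three is Lipschitz, and we do not know whether a smooth one exists.

## Appendix

### A. Proof of Theorem 1

*Step 1: upper bound.* Consider any controllers for which $p\rho$ is bounded and $G\ge v$ along a sequence $\varepsilon\to0$. We show that $J_\theta(x)\ge v$. This gives the upper bound in (4), because $V_p^\varepsilon(x)\ge v$ implies $G\ge v$ and $p\rho\le M-v$.

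For fixed $t\ge1$,
$$\gamma^t\,\mathbb P(T\le t)\le\rho,\qquad\gamma^t\,\mathbb E[\mathbf 1_{T\ge t}R_\varepsilon(z_t)]\le\rho.$$
The first inequality shows that $T>t$ with high probability. The second, with the first claim of Lemma 2, shows that $\Phi(z_t)\ge\theta-\beta$ with high probability, for each $\beta>0$. Thus, for every $k$, with high probability,
$$T>k,\qquad|d_t|\le1/k,\qquad\Phi(z_t)\ge\theta-1/k\qquad(1\le t\le k).$$
Returns are bounded, so some run with these properties satisfies $\sum_{t<k}\gamma^tr(x_t,u_t)\ge v-\gamma^kM-1/k$. Diagonal extraction as $k\to\infty$ gives a noise-free trajectory that is admissible for $J_\theta(x)$ and has return at least $v$.

*Step 2: lower bound.* Let $\theta<\theta''<\theta'$, and take a trajectory admissible for $J_{\theta'}(x)$, with return $v$. Fix $k$ and a small $\eta>0$. Apply the inputs of this trajectory until time
$$S=\min\{k,\ \inf\{t\ge1:|d_t|>\eta\}\},$$
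and minimize the risk from then on. By continuity, $\eta$ can be chosen so that $\Phi(z_t)\ge\theta''$ for $1\le t\le S$ and no failure occurs before $S$. Then
$$\rho=\mathbb E[\gamma^S\rho^\star(x_S)]\le\sum_{t=1}^k\mathbb E[\mathbf 1_{S\ge t}R_\varepsilon(z_t)]\le k\sup_{\mathcal X_{\theta''}}R_\varepsilon.$$
Hence $p\rho\to0$, by the third claim of Lemma 2 or, if $\theta=0$, by the second. Moreover, $\liminf G\ge v-2\gamma^kM$. Let $k\to\infty$, optimize over the trajectory, and let $\theta'\downarrow\theta$. ∎

### B. Proof of Proposition 1

Since $\Phi^\eta\le\Phi$, only lower bounds on $\Phi^\eta$ are needed.

*1) Null set of trap levels.* We use Lemma 4 with any $\theta>\bar\Phi$ and the greedy strategy, which is $0$-cautious. Given $\beta\in(0,1)$, choose a compact $I\subset(0,\theta)\setminus\Lambda$ of measure at least $\theta-\beta$. Let $I'\subset(0,\theta)\setminus\Lambda$ be a compact neighborhood of $I$. Take $N,\delta$ from Lemma 4 for $I'$, and decrease $\delta$ until $I'$ contains the closed $\delta$-neighborhood of $I$. Let $h(s)$ be the measure of $I\cap[0,s]$.

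Divide time into blocks of length $N$. Over a block of energy $E\le\delta$, the quantity $h(\phi_t)$ does not decrease. This follows from Lemma 4 if the block starts in $I'$, and from (6) otherwise.

Over a block of energy $E>\delta$, it decreases by at most $E$. If $N\eta^2/2\le\beta\delta$, the $c_\eta$-cost of such a block is at least $(1-\beta)E$. Failure brings $h(\phi_t)$ to zero, so
$$\Phi^\eta\ge(1-\beta)h(\Phi)\ge(1-\beta)(\Phi-\beta).$$

*2) Dimension at most two.* Let $\mathcal C=\{z\in\mathcal D:W(z)=\Phi(z)\}$, so that $\Lambda\subset\Phi(\mathcal C)$. By (3),
$$\Phi(z')\le\Phi(z)+\tfrac12|z'-z|^2\qquad(z\in\mathcal C,\ z'\in\mathbb R^n). \tag{7}$$
In particular, $|\Phi(z)-\Phi(z')|\le\frac12|z-z'|^2$ on $\mathcal C$. Ferry's lemma [13], [14] now shows that $\Phi(\mathcal C)$ is null. We include the argument, viewing $\mathcal C$ as a subset of the plane.

The quadratic bound maps planar null sets to null sets, so it suffices to consider density points $z$ of $\mathcal C$. Fix $k$. If $z'\in\mathcal C$ and $s=|z'-z|$ is small, then $\mathcal C$ meets each disc of radius $s/k$ centered at $z+\frac ik(z'-z)$, for $0<i<k$. Chaining through these discs gives $|\Phi(z')-\Phi(z)|\le9s^2/(2k)$.

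Let $\mathcal C_j$ be the set of density points at which this holds for all $s\le1/j$. Cover $\mathcal C_j$ by $O(j^2)$ squares of diameter $1/j$. This bounds the outer measure of $\Phi(\mathcal C_j)$ by $C/k$, with $C$ independent of $j$ and $k$. The sets $\mathcal C_j$ increase to the set of all density points, and $k$ is arbitrary.

*3) Convex systems.* For $s>0$, call $(z,s)$ *protected* if some strategy avoids failure from $z$ whenever $\|d\|_{\ell^2}<s$. Call $(z,0)$ protected if some noise-free trajectory from $z$ stays in $\overline{\mathcal D}$.

Any convex combination $(z,s)$ of protected pairs $(z^i,s_i)$ with $s>0$ is protected. Indeed, feed the disturbance $(s_i/s)d$ to the $i$th strategy and combine the inputs. The state is then the same combination of the individual states, and lies in $\mathcal D$.

Hence $\sqrt\Phi$ is concave on $\{\Phi>0\}$. If $0<\Phi(z)<\bar\Phi$, then $\Phi$ increases at least linearly from $z$ toward a maximizer. By (7), $z\notin\mathcal C$. Thus $\Lambda\subset\{\bar\Phi\}$.

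Finally, mix a trajectory admissible for $J_\theta(x)$ with the greedy trajectory from $x$, giving weight $\beta>0$ to the latter. For $t\ge1$, the mixture satisfies
$$\sqrt{\Phi(x_t)}\ge(1-\beta)\sqrt\theta+\beta\sqrt{W(x)}>\sqrt\theta.$$
Its return converges to the original one as $\beta\to0$. Hence $J_{\theta+}(x)=J_\theta(x)$.

*4) Mechanical systems.* Write $\Phi_{[c]}$ for the margin with input limit $c$. These functions are equi-Lipschitz and nondecreasing in $c$. By considering a countable dense set of states, we see that $\Phi_{[c']}\to\Phi_{[c]}$ uniformly as $c'\uparrow c$, for all but countably many $c$.

Fix such a $c$, together with $c'<c$ and $\beta>0$. We use a tube argument, as in [18]. Simulate a greedy run $(\bar z_t,\bar x_t,\bar u_t)$ from $z$ with limit $c'$ and disturbances $\bar d_t=d_t\mathbf 1_{|d_t|>\eta}$. Choose $F$ such that $A+BF$ is stable, let $e_t=x_t-\bar x_t$, and define $u_t$ by
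$$g(x_t)+H(x_t)u_t=g(\bar x_t)+H(\bar x_t)\bar u_t+Fe_t.$$
Then $|e_0|\le\eta$ and $e_{t+1}=(A+BF)e_t+d_{t+1}-\bar d_{t+1}$. So $e_t$ and $u_t-\bar u_t$ are $O(\eta)$, uniformly until one of the runs fails.

Suppose that $\sum_tc_\eta(d_t)<\Phi_{[c']}(z)-\beta$. Then $\Phi_{[c']}(\bar z_t)\ge\frac12|\bar d_t|^2+\beta$ for all $t$, and Lemma 1 gives
$$\operatorname{dist}(\bar x_t,\mathcal X_F)\ge\sqrt{|\bar d_t|^2+2\beta}-|\bar d_t|\ge\beta/\operatorname{diam}\mathcal D.$$
For small $\eta$, the actual run therefore respects the limit $c$ and never fails. Hence $\Phi^\eta_{[c]}\ge\Phi_{[c']}-\beta$, and the claim follows. ∎

### C. Proof of Theorem 3

The first two systems have a single input, which we omit, and zero reward.

*1) The staircase.* Choose $0<\sigma<\sigma'$ with $k\sigma'^2<1/4$ and $(\sigma'/\sigma)^2<1+\beta$. Let $\mathcal D=(1-\sigma,k+1)$. Let $f$ be smooth and nondecreasing, with:

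- $f=j$ on $[j-\sigma,\,j+1-\sigma']$ for $1\le j<k$;
- $f=k$ on $[k-\sigma,\,k+1]$;
- exactly one fixed point in each remaining interval.

Nominal states lie in $[1,k]$. Two facts hold as long as $|d_t|\le1/2$.

First, $\lfloor z_t\rfloor$ drops by at most one per step, and only if $d_t\le-\sigma$. Failure requires $\lfloor z_t\rfloor=1$ and $d_t\le-\sigma$. Since a larger disturbance has energy above $1/8$, we get $\Phi(k)\ge k\sigma^2/2$.

Second, $\lceil z_t\rceil$ never increases, and $d_t\le-\sigma'$ either lowers it or causes failure. Let $\sigma'^2/2<a<1/8$. With high probability, the first $e^{a/\varepsilon}$ steps contain $k$ disturbances below $-\sigma'$ and none of size above $1/2$. Hence $T\le e^{a/\varepsilon}$. For $x=k$ and $\theta=W(k)=\Phi(k)$, we can choose $a<(1+\beta)\theta/k$, which gives the claimed bound.

It remains to count trap levels. The second fact gives $\Phi<1/8$ on $[1,k]$, so near-optimal disturbances cause failure at the left end. As $f$ is monotone, $\Phi$ is nondecreasing on $[1,k]$. Let $q\in(j-1,j)$ be a fixed point. Points just below $q$ converge to $j-1$, and $\Phi$ does not decrease along noise-free trajectories. Hence $\Phi(q)=\Phi(j-1)$. Every trap converges to a fixed point, so $\Lambda\subset\{\Phi(1),\dots,\Phi(k)\}$.

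*2) The fractal curve.* Assouad [16, Section 4] proved that, for $0<a<1$, the interval $[0,1]$ with metric $|s-t|^a$ has a bi-Lipschitz embedding in $\mathbb R^n$ whenever $n>1/a$. For $n\ge3$, there is thus a curve $\Gamma$ with $\Gamma(0)=0$ and
$$|s-t|\le|\Gamma(s)-\Gamma(t)|^2\le L^2|s-t|\qquad(s,t\in[0,1]). \tag{8}$$
Set $\Gamma(t)=0$ for $t<0$. Let $\mathcal D=\{1/2<|y|<L+1\}$ and $x=\Gamma(1)$. Let $\Delta(y)$ be the distance from $y$ to the curve.

*Noise misses the curve.* There is $c\in(0,1]$ such that
$$\mathbb P\big(\Delta(z+d)\ge c\sqrt\varepsilon\big)\ge1/2\quad\text{for all }z\text{ and }\varepsilon. \tag{9}$$
Indeed, $|d|\le2\sqrt{n\varepsilon}$ with probability at least $3/4$. By (8), the points of the curve within $3\sqrt{n\varepsilon}$ of $z$ have parameters in an interval of length $36n\varepsilon$. Their $c\sqrt\varepsilon$-neighborhood is therefore covered by $O(c^{-2})$ balls of radius $2c\sqrt\varepsilon$. These have total probability $O(c^{n-2})$, which is below $1/4$ for small $c$.

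*A coordinate along the curve.* Define
$$S(y)=\min_{t\in[0,1]}\{t+2|y-\Gamma(t)|^2\}.$$
By (8), $S(\Gamma(t))=t$. Let $t^\ast$ be a minimizer for $y$, and let $\varrho=|y-\Gamma(t^\ast)|$. Comparing with a nearest point of the curve gives $2\varrho^2\le2\Delta^2+(\varrho+\Delta)^2$, so $\varrho\le3\Delta$. Hence $S(y+e)\le S(y)+12\Delta(y)|e|+2|e|^2$. Exchanging the two points yields
$$|S(y+e)-S(y)|\le12\Delta(y)|e|+14|e|^2. \tag{10}$$
The function $S$ vanishes only at the origin, so $s_0=\min_{\overline{\mathcal D}}S\in(0,1]$.

*The dynamics.* Let $K=1+(4n+2)/c^2$. Choose $\lambda>0$ with $2(K+15)\lambda^2\le1$ and $4\lambda^2(L+1)^2\le s_0$. Set
$$b=S-K\Delta^2,\qquad h=(\lambda\Delta/L)^2,\qquad f(y)=\int_0^1\Gamma\big(b(y)-vh(y)\big)\,dv.$$
We have $b\le1$, because $S\le1+2\Delta^2$. Every point of the curve is fixed by $f$.

The map $f$ is Lipschitz. Off the curve, the partial derivatives of $h^{-1}\int_{b-h}^b\Gamma$ in $b$ and $h$ are bounded by $L/\sqrt h=O(1/\Delta)$. By (10), the pointwise Lipschitz constants of $b$ and $h$ are $O(\Delta)$. At a point $y$ of the curve, (8) and (10) give $|f(y+e)-y|=O(|e|)$. The pointwise Lipschitz constant of $f$ is thus bounded on all of $\mathbb R^n$.

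By (8), one step of the system has the form
$$y'=f(y)+d=\Gamma(b(y)_+)+e,\qquad|e-d|\le\lambda\Delta(y), \tag{11}$$
where $e-d$ depends only on $y$.

*The margin is positive.* Let $P=b-\Delta^2$. From (10), (11), and $\Delta(y')\le|e|$,
$$P(y')\ge b(y)-(K+15)|e|^2\ge P(y)-2(K+15)|d|^2.$$
We have $P(x)=1$. If $|y|\le1/2$, then $P\le S\le1/2$. If $|y|\ge L+1$, then $\Delta\ge1$ and $P\le0$. Failure thus requires $P$ to fall by $1/2$, so $W(x)=\Phi(x)\ge1/(8(K+15))$.

*The lifetime is short.* By (11) and the definition of $S$,
$$\mathbb ES(y')\le b(y)_++2\lambda^2\Delta(y)^2+2n\varepsilon.$$
Let $\mu=\min\{(K-1)\Delta^2,\,s_0/2\}$. On $\mathcal D$, we have $\Delta\le L+1$ and $S\ge s_0$. Treating the two signs of $b(y)$ separately gives
$$\mathbb ES(y')\le S(y)-\mu(y)+2n\varepsilon\qquad(y\in\mathcal D).$$
By (9), $\mathbb E\mu(y')\ge(2n+1)\varepsilon$ for small $\varepsilon$. Subtracting,
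$$\mathbb E(S-\mu)(y')\le(S-\mu)(y)-\varepsilon.$$
Since $S-\mu\ge-1$ everywhere and $(S-\mu)(x)=1$, optional stopping gives $\mathbb ET\le2/\varepsilon$.

By Jensen's inequality, $V_p^\varepsilon(x)\le-p\gamma^{2/\varepsilon}$. If $2\log(1/\gamma)<\theta<W(x)$, this tends to $-\infty$, whereas $J_{\theta+}(x)=0$. So (4) fails.

*3) Adding a decision.* Let $z_B$ be the starting point of either system; it is an equilibrium. By Lemma 2, $R_\varepsilon(z_B)\le e^{-\theta_1/\varepsilon}$ for some $\theta_1>0$ and small $\varepsilon$. Choose $\theta_0\in(0,\theta_1)$. For the staircase, Proposition 1 allows any $\theta_1<\Phi(k)$, and we take $\theta_0$ so close to $\Phi(k)$ that $a<(1+\beta)\theta_0/k$.

Add two open balls to $\mathcal D$. The first has center $z_A$ and radius $\sqrt{2\theta_0}$, and $f\equiv z_A$ on it. The second contains the new initial state. There, input $A$ has nominal successor $z_A$ and reward $1$, while input $B$ has nominal successor $z_B$ and reward $0$. Elsewhere, the input has no effect and the reward is zero. Both choices are safe without noise, so every penalty gives an SVF.

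Place the three components so far apart that a disturbance moves the run between them with probability at most $e^{-2\theta_1/\varepsilon}$ per step. With high probability, no such jump occurs within $e^{\theta_1/\varepsilon}$ steps. Jumps change the values by $O(pe^{-2\theta_1/\varepsilon})$.

In the first ball, failure has probability $e^{-(\theta_0+o(1))/\varepsilon}$ per step. The value of $B$ is $O(pe^{-\theta_1/\varepsilon})$, and the value of $A$ exceeds it by
$$1-p\,e^{-(\theta_0+o(1))/\varepsilon}.$$
For small $\varepsilon$, the optimal controller thus chooses $A$ if $\theta<\theta_0$ and $B$ if $\theta>\theta_0$. The stated lifetimes follow, and the value stays bounded for $\theta<\theta_1$. ∎
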